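\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Slow imitation in the prisoner's dilemma reaches consensus on strong regular expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cooperate-defect model of Rajtmajer, Griffin, Mikesell and Squicciarini, in which users move their mixed strategies toward those of better-paid neighbors. For every prisoner's dilemma there is a $\delta>0$ with the following property. On any $k$-regular network whose nontrivial eigenvalues have modulus at most $\delta k^{3/4}$, and for all small step sizes, every trajectory converges to consensus. This covers typical regular networks of large degree. The exponent $3/4$ cannot be raised: for donation games with small cost, there are networks with nontrivial eigenvalues $O(k^{3/4})$ on which a third of the users can oscillate forever at every small step size. Finally, suppose the nontrivial eigenvalues are $O(\sqrt k)$, the step size is small and fixed, and initial strategies are drawn independently from a fixed distribution. Then, as $k\to\infty$, the consensus tends in probability to the most deviant strategy in its support.
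\end{abstract}

\section{Introduction}
Members of an online community see which kinds of conduct pay off for their peers, and they adjust their own conduct accordingly. When abuse is rewarded, it can spread. Rajtmajer, Griffin, Mikesell and Squicciarini \cite{RGMS} modeled this by a prisoner's dilemma on a graph, with defection standing for deviant behavior. They showed that on a complete graph everyone converges to the strategy of the most deviant user, and they offered this as a guide to larger networks.

That argument depends on the fact that, on a complete graph, the more deviant of two users always earns more. Elsewhere a cooperator with cooperative friends can outearn a deviant neighbor and reform her. Influence then runs in both directions. It is unclear whether behavior settles, whether it becomes uniform, and whether deviance prevails.

In this paper we answer these questions for regular networks with strong expansion. Let $k$ be the degree and $\Lambda$ the largest modulus of a nontrivial adjacency eigenvalue. We prove that if $\Lambda\le\delta k^{3/4}$, where $\delta$ depends only on the game, and the step size is small, then consensus is reached from \emph{every} initial state. The network may be arbitrarily large compared with its degree.

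One might expect a small ratio $\Lambda/k$ to suffice. It does not. For donation games with small cost, we construct perpetual oscillations on networks with $\Lambda=O(k^{3/4})$. For these games, $k^{3/4}$ is therefore the exact order of the spectral bound that guarantees convergence at small step sizes.

We also locate the consensus when $\Lambda=O(\sqrt k)$, as holds for random regular graphs. At a fixed small step size, any fixed positive density of randomly placed defectors brings every user close to full defection, with high probability, once the degree is large.

We first review related work and set up the model. We then prove the convergence theorem and show that its exponent is sharp. Last, we determine the level of deviance at consensus.

\section{Related Work}
The closest work is \cite{RGMS} and its sequel by Griffin, Rajtmajer, Squicciarini and Belmonte \cite{GRSB}. Besides the complete graph, \cite{RGMS} treats local stability of consensus states. That analysis excludes states in which all payoffs are equal, and on a regular graph every consensus is such a state. In \cite{GRSB}, consensus is proved when the graph of who imitates whom eventually freezes with a single leader, and under related conditions on the leaders. Convergence for every game at small step sizes is posed there as Conjecture 2. We prove its conclusion for the prisoner's dilemma on strong regular expanders, with no assumption on the trajectory. Our oscillation shows that it fails in general.

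The rule is a state-dependent form of DeGroot averaging \cite{DeGroot}. General convergence theorems for such systems assume persistent connectivity \cite{Moreau} or reciprocity of influence \cite{HT}. Here the influence graph is acyclic at every instant, and its weights are discontinuous and can be arbitrarily small.

For pure strategies, Cooper, Dyer and Mohanaraj \cite{CDM} analyze stochastic imitation on cycles and complete graphs. Epperlein and \v{S}v\'igler \cite{ES} construct arbitrarily long periodic orbits for imitate-the-best. Fixation under weak selection has been related to the degree \cite{OHLN} and to the spectral gap \cite{ALN}. Russell, Nugent and Bara \cite{RNB} prove convergence to a single strategy in a mean-field imitation model. Our main statement is closest in form to that of Abdalla et al.\ \cite{ABKSST}, who show that regular expanders synchronize Kuramoto oscillators. Their system is a gradient flow, and there a small ratio $\Lambda/k$ does suffice.

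Several of our tools are borrowed. The functional $U$ below is a higher-moment risk measure in the sense of Krokhmal \cite{Krokhmal}. Lemma \ref{lem:step}(c) is a network analogue of Price's covariance identity \cite{Price}. Lemma \ref{lem:envelope} uses the bracketing argument familiar from the Glivenko--Cantelli theorem. The counterexample embeds a relay oscillator in an equitable partition.

\section{Problem Statement}
Users are the vertices of a fixed undirected graph. Each has a probability of cooperating and collects the sum of her expected payoffs against her neighbors. She then takes a small step toward the neighbors who earned more, weighting each by his advantage over her. All users revise simultaneously.

We seek a condition on the network under which all strategies tend to one common value, however they start. Such a condition excludes oscillation. It also excludes every equilibrium in which different levels of deviance coexist, that is, Types 2 and 3 in \cite{RGMS}. We then ask how deviant the common value is.

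\section{Preliminaries}
Let $G$ be a simple $k$-regular graph on $n$ vertices, with neighborhoods $N(i)$. Let
\[
\mathbf A=\begin{bmatrix}a&b\\c&d\end{bmatrix},\quad c>a>d>0>b,\qquad
u(x,m)=\begin{bmatrix}x&1-x\end{bmatrix}\mathbf A\begin{bmatrix}m\\1-m\end{bmatrix}.
\]
Player $i$ cooperates with probability $x_i$ and earns $P_i=\sum_{j\in N(i)}u(x_i,x_j)$. Write $y^\pm=\max(\pm y,0)$. The update rule of \cite{RGMS}, with step size $\epsilon\in(0,1)$, is
\begin{equation}\label{eq:rule}
x(t+1)=x(t)+\epsilon f(x(t)),\qquad
f_i=\frac{\sum_{j\in N(i)}(P_j-P_i)^+(x_j-x_i)}{\sum_{j\in N(i)}(P_j-P_i)^+},
\end{equation}
where $f_i=0$ if the denominator vanishes. We call $x_i+f_i$ the \emph{target} of $i$. Targets are averages of current strategies, so $\min x(t)$ never falls and $\max x(t)$ never rises.

Operations and inequalities on vectors are coordinatewise, and scalars are identified with constant vectors. We put $\bar g=\frac1n\sum_i g_i$, $\langle g,h\rangle=\overline{gh}$ and $\|g\|^2=\langle g,g\rangle$. Let $\Lambda$ be the largest modulus of an adjacency eigenvalue after one copy of $k$ is removed. Let $M$ be the adjacency matrix divided by $k$. Set
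\[
\lambda=\frac\Lambda k,\qquad K_0=1+\frac{\Lambda}{\sqrt k},\qquad
L=\frac{\max(a-b,\,c-d)}{\min(c-a,\,d-b)}>1,\qquad K=10LK_0 .
\]
For every $g$ we have $\|Mg-\bar g\|\le\lambda\|g\|$ and $\|\sqrt{M(g^2)}\|=\|g\|$. For $g\ge0$, let $g^\vee_i=\max_{j\in N(i)}g_j$. Then
\begin{equation}\label{eq:max}
\|g^\vee\|\le\sqrt k\,\|g\|,\qquad \|(Mg)^\vee\|\le K_0\|g\| .
\end{equation}
The first bound follows from $(g^\vee)^2\le kM(g^2)$. The second follows from the first, since $Mg\le\bar g+|Mg-\bar g|$.

Let $\alpha(y)=(c-a)y+(d-b)(1-y)$ and $\beta(y)=(a-b)y+(c-d)(1-y)$. For any $y\in[0,1]$,
\begin{equation}\label{eq:center}
u(x,m)-u(y,y)=\beta(x)(m-y)-\alpha(y)(x-y).
\end{equation}
Now $P_i=k\,u(x_i,(Mx)_i)$. Put $z=x-\bar x$ and take $y=\bar x$. It follows that in \eqref{eq:rule} we may replace $P$ by
\begin{equation}\label{eq:p}
p=\nu-z,\qquad \nu_i=\ell_i\,(Mz)_i,\qquad \ell_i=\beta(x_i)/\alpha(\bar x)\in(0,L].
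\end{equation}
The term $-z$ rewards deviance, and $\nu$ rewards having cooperative neighbors.

\begin{definition}
The \emph{soft maximum} of $x$ is $U(x)=\inf_{\theta\in\mathbb R}\{\theta+K\|(x-\theta)^+\|\}$.
\end{definition}
Clearly $\bar x\le U(x)\le\max x$. If $x\le\theta+g$ with $g\ge0$, then $U(x)\le\theta+K\|g\|$.

We use two facts about a uniformly random $k$-regular graph. Each holds with probability tending to one as $n\to\infty$. For fixed $k\ge3$, $\Lambda\le2\sqrt{k-1}+o(1)$ \cite{Friedman}. For any $3\le k=k(n)\le n/2$, $\Lambda$ is at most an absolute constant times $\sqrt k$ \cite{CGJ,TY}.

\section{Convergence of Players' Strategies to Consensus}

\subsection{Global Convergence on Expanding Networks}

\begin{theorem}\label{thm:main}
For every prisoner's dilemma there are $\delta,C>0$, depending only on $L$, with the following property. Suppose that $G$ is $k$-regular and
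\begin{equation}\label{eq:hyp}
\Lambda\le\delta k^{3/4},\qquad 0<\epsilon\le\delta/K_0^2 .
\end{equation}
Then from every $x(0)\in[0,1]^n$, all strategies converge to a common value $x_\infty$. Moreover,
\[
\epsilon\sum_{t\ge0}\|x(t)-\bar x(t)\|\le C\bigl(\max x(0)-\min x(0)\bigr),
\qquad x_\infty\le U(x(t))\ \text{ for every }t .
\]
\end{theorem}

The difficulty is that a player who is nearly the best paid in her neighborhood can be drawn at full speed toward a single well-placed cooperator. We show that such upward motion is paid for by a fall in $U$, and that downward motion lowers a second functional $\Phi$. A combination of the two then decreases over every window of $\lceil1/\epsilon\rceil$ steps.

Throughout this subsection we assume \eqref{eq:hyp} with $\delta\le1/(6L)$. In particular,
\begin{equation}\label{eq:small}
\lambda\le\delta,\qquad \lambda K_0\le2\delta,\qquad \epsilon\lambda\sqrt k\,K_0\le\delta,\qquad \epsilon(1+L)\le1 .
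\end{equation}
For a given state, define
\[
S_i=\frac1k\sum_{j\in N(i)}(p_j-p_i)^+,\qquad E=(L+1)|Mz|+2L\sqrt{M\bigl((Mz)^2\bigr)} .
\]

\begin{lemma}\label{lem:step}
In every state:
\begin{enumerate}
\item[(a)] if $z_i>E_i$, then $f_i\le E_i-z_i$;
\item[(b)] $f^+\le L\,((Mz)^+)^\vee+E$;
\item[(c)] $\langle S,f^-\rangle\ge\frac12\|z\|^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:p},
\begin{equation}\label{eq:diff}
x_j-x_i=-(p_j-p_i)+\nu_j-\nu_i .
\end{equation}

(a) Put $\hat\nu=\sqrt{M(\nu^2)}\le L\sqrt{M((Mz)^2)}$. Since $S\ge Mp-p$ and $M\nu\ge-\hat\nu$,
\[
S_i-\hat\nu_i\ge z_i-\nu_i-(Mz)_i-2\hat\nu_i\ge z_i-E_i>0 .
\]
Let $Q_i\ge S_i$ be the root mean square of $(p_j-p_i)^+$ over $j\in N(i)$. By \eqref{eq:diff} and Cauchy--Schwarz,
\[
S_if_i\le-Q_i(Q_i-\hat\nu_i)-S_i\nu_i\le-S_i(S_i-\hat\nu_i)-S_i\nu_i .
\]
Hence $f_i\le-z_i+(Mz)_i+2\hat\nu_i\le E_i-z_i$.

(b) If $p_j>p_i$, then \eqref{eq:diff} gives $x_j-x_i<\nu_j-\nu_i\le L(Mz)_j^++L|(Mz)_i|$. Average over the neighbors that $i$ imitates.

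(c) Each edge contributes only through its worse-paid endpoint, so
\[
\langle S,f\rangle=\frac1{nk}\sum_{\text{edges }\{i,j\}}(p_j-p_i)(z_j-z_i)=\langle\nu-z,(I-M)z\rangle .
\]
As $\|\nu\|\le L\lambda\|z\|$, this is at most $\bigl(L\lambda(1+\lambda)-(1-\lambda)\bigr)\|z\|^2\le-\frac12\|z\|^2$.
\end{IEEEproof}

Now fix a window of $T=\lceil1/\epsilon\rceil$ steps, so that $1\le\epsilon T\le2$, and label its times $0,\dots,T$. The accumulated downward and upward motions are
\[
D(t)=\epsilon\sum_{t'<t}f^-(t'),\qquad R(t)=\epsilon\sum_{t'<t}f^+(t') .
\]
Thus $x(t)=x(0)-D(t)+R(t)$. Write $D=D(T)$, $R=R(T)$ and $\Gamma=\|D\|+\|R\|$. We first show that disagreement forces motion.

\begin{lemma}\label{lem:motion}
For $0\le t\le T$, $\|z(t)\|\le65L\Gamma$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma=\|z(0)\|$. Since $\|z(t)-z(0)\|\le\Gamma$, it suffices to prove $\sigma\le64L\Gamma$. We may assume $\sigma>2\Gamma$, so that $\|z(t)\|\ge\sigma/2$ throughout.

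We have $|z(t)|\le Y:=|z(0)|+D+R+\bar D+\bar R$, and $\|Y\|\le2\sigma$. By \eqref{eq:p}, $S(t)\le S^*:=(I+M)(I+LM)Y$, and $\|S^*\|\le8L\sigma$. Summing Lemma \ref{lem:step}(c) over the window gives
\[
\sigma^2/8\le\epsilon\sum_{t<T}\langle S(t),f^-(t)\rangle\le\langle S^*,D\rangle\le8L\sigma\Gamma .
\]
\end{IEEEproof}

Define $\psi(g)=\|g^+\|-\|g^-\|$ and $\Phi(x)=2\bar x+\psi(x-\bar x)$.

\begin{lemma}\label{lem:phi}
For every $x$ we have $2\min x\le\Phi(x)\le2U(x)$. Over a window,
\[
\Phi(x(T))\le\Phi(x(0))-\frac{\Gamma}{260L}+5\|R\| .
\]
\end{lemma}
\begin{IEEEproof}
First let $x$ and $D,R\ge0$ be arbitrary vectors. The vectors $D_1=z^+-(z-D)^+$ and $D_2=(z-D)^--z^-$ are nonnegative and sum to $D$. They satisfy
\[
\|z^+\|^2-\|(z-D)^+\|^2\ge\|D_1\|^2,\qquad \|(z-D)^-\|^2-\|z^-\|^2\ge\|D_2\|^2 .
\]
The four norms on the left are at most $\|z\|+\|D\|$, and $\|D_1\|^2+\|D_2\|^2\ge\|D\|^2/2$. Hence
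\[
\psi(z-D)\le\psi(z)-\frac{\|D\|^2}{4(\|z\|+\|D\|)},
\]
with $0/0$ read as $0$. The centered version of $x-D+R$ is $(z-D)+\bar D+(R-\bar R)$, and $\psi$ is $2$-Lipschitz. Therefore
\begin{equation}\label{eq:phi}
\Phi(x-D+R)\le\Phi(x)-\frac{\|D\|^2}{4(\|z\|+\|D\|)}+4\|R\| .
\end{equation}
For a window, the denominator is at most $260L\Gamma$ by the proof of Lemma \ref{lem:motion}. Also $\|D\|^2\ge\Gamma^2-2\Gamma\|R\|$. This proves the second assertion.

Applying \eqref{eq:phi} to the decomposition $x=\theta-(x-\theta)^-+(x-\theta)^+$ gives $\Phi(x)\le2\theta+4\|(x-\theta)^+\|$, so $\Phi\le2U$. The lower bound follows from $\|z^-\|\le\bar x-\min x$.
\end{IEEEproof}

Next we bound the errors in Lemma \ref{lem:step} at all times of the window by a single vector.

\begin{lemma}\label{lem:envelope}
Let $\eta>0$, and let $\delta$ be small enough in terms of $L$ and $\eta$. For each window there are a scalar $s\ge0$ and a vector $g\ge0$ such that
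\[
E(t)+\epsilon f^+(t)\le s+g\quad(0\le t\le T),\qquad s+K\|g\|\le\eta\Gamma .
\]
\end{lemma}
\begin{IEEEproof}
Fix an integer $r\ge1$. Since $\overline{D(t)}$ is nondecreasing, the times split into at most $r$ consecutive blocks, on each of which it varies by at most $\bar D/r$. In a block $[t_1,t_2]$ we have $MD(t_1)\le MD(t)\le MD(t_2)$. Hence
\[
|MD(t)-\overline{D(t)}|\le\bar D/r+g_D ,
\]
where $g_D$ is the sum of $|MD(t')-\overline{D(t')}|$ over all block endpoints $t'$. Here $\|g_D\|\le2r\lambda\|D\|$. Define $g_R$ in the same way. Then, for all $t$,
\[
|Mz(t)|\le\Gamma/r+g_0,\qquad g_0=|Mz(0)|+g_D+g_R,\qquad \|g_0\|\le(65L+2r)\lambda\Gamma .
\]
It follows that $E(t)\le4L\Gamma/r+g_1$, where $g_1=(L+1)g_0+2L\sqrt{M(g_0^2)}$ and $\|g_1\|\le4L\|g_0\|$. By Lemma \ref{lem:step}(b) we may take
\[
s=9L\Gamma/r,\qquad g=2g_1+\epsilon Lg_0^\vee .
\]
By \eqref{eq:max}, $\|g\|\le L(8+\epsilon\sqrt k)\|g_0\|$. So \eqref{eq:small} yields
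\[
s+K\|g\|\le\bigl(9L/r+170L^2(65L+2r)\delta\bigr)\Gamma .
\]
Choose $r$ large and then $\delta$ small.
\end{IEEEproof}

\begin{lemma}\label{lem:U}
With $\eta$ and $\delta$ as in Lemma \ref{lem:envelope},
\[
U(x(T))\le U(x(0))-\|R\|/L+11L\eta\Gamma .
\]
\end{lemma}
\begin{IEEEproof}
Choose any $\theta(0)\in\mathbb R$ and put $v=(x(0)-\theta(0))^+$. Let $\theta$ relax toward the population mean:
\[
\theta(t+1)=(1-\epsilon)\theta(t)+\epsilon\bar x(t),\qquad
\Delta(t)=\theta(t)-\bar x(t),\qquad \omega=\max_{0\le t\le T}\Delta(t)^- .
\]
We claim that
\begin{equation}\label{eq:barrier}
x(t)\le\theta(t)+\omega+s+(1-\epsilon)^tv+g\qquad(0\le t\le T).
\end{equation}
This is clear for $t=0$. Assume it at time $t$, and consider player $i$.
\begin{itemize}
\item If $z_i>E_i$, Lemma \ref{lem:step}(a) gives $x_i(t+1)\le(1-\epsilon)x_i(t)+\epsilon(\bar x(t)+s+g_i)$.
\item If $z_i\le E_i$, then $x_i(t+1)\le\bar x(t)+s+g_i$, and $\bar x(t)=\theta(t+1)-(1-\epsilon)\Delta(t)\le\theta(t+1)+\omega$.
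\end{itemize}
In either case \eqref{eq:barrier} holds at time $t+1$.

Thus $z(t)\le(\Delta(t)+\omega+s)+(v+g)$, and both bracketed terms are nonnegative. Lemma \ref{lem:step}(b), \eqref{eq:max} and $\|E(t)\|\le\eta\Gamma$ now give
\begin{equation}\label{eq:up}
\|f^+(t)\|\le L(\Delta(t)+\omega+\xi),\qquad \xi:=K_0\|v\|+2\eta\Gamma .
\end{equation}

To bound $\omega$, note that $\Delta(0)\ge-\|v\|$ and
\[
\Delta(t+1)=(1-\epsilon)\Delta(t)-\epsilon\bar f(t)\ge\bigl(1-\epsilon(1+L)\bigr)\Delta(t)-\epsilon L(\omega+\xi).
\]
The right side is a convex combination of $\Delta(t)$ and $-\frac{L}{1+L}(\omega+\xi)$. Hence $\omega\le\max\{\|v\|,\frac L{1+L}(\omega+\xi)\}$, which implies $\omega\le L\xi$.

Since $\epsilon\sum_{t<T}\Delta(t)=\theta(0)-\theta(T)$, summing \eqref{eq:up} gives
\[
\|R\|/L\le\theta(0)-\theta(T)+2(L+1)\xi .
\]
Finally, apply \eqref{eq:barrier} at time $T$, using $(1-\epsilon)^T\le1/2$, $3L+2\le5L$ and $K=10LK_0$:
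\begin{align*}
U(x(T))&\le\theta(T)+L\xi+\eta\Gamma+\tfrac12K\|v\|\\
&\le\theta(0)-\|R\|/L+5L\xi+\eta\Gamma+\tfrac12K\|v\|\\
&\le\theta(0)+K\|v\|-\|R\|/L+11L\eta\Gamma .
\end{align*}
Take the infimum over $\theta(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Choose $\eta$ with $55L^2\eta=1/(520L)$, and choose $\delta$ accordingly. Put $\Psi=5LU+\Phi$. By Lemmas \ref{lem:phi} and \ref{lem:U}, every window satisfies
\[
\Psi(x(T))\le\Psi(x(0))-\frac{\Gamma}{520L},
\]
and every state satisfies
\[
\min x\le\frac{\Psi(x)}{5L+2}\le U(x)\le\max x .
\]
So the sum of $\Gamma$ over consecutive windows is at most $520L(5L+2)(\max x(0)-\min x(0))$. Within a window the state stays within $\Gamma$ of its starting point. Therefore $x(t)$ converges.

Lemma \ref{lem:motion} gives the stated bound on $\epsilon\sum_t\|z(t)\|$. In particular, the limit is a constant vector $x_\infty$. Starting the windows at any time $t$ gives $x_\infty\le\Psi(x(t))/(5L+2)\le U(x(t))$.
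\end{IEEEproof}

\begin{corollary}
For every prisoner's dilemma there are $k_0$ and $\epsilon_0>0$ such that the following holds whenever $k_0\le k=k(n)\le n/2$. With probability tending to one as $n\to\infty$, a uniformly random $k$-regular graph on $n$ vertices reaches consensus from every initial state and at every step size $\epsilon\le\epsilon_0$.
\end{corollary}
\begin{IEEEproof}
If $\Lambda=O(\sqrt k)$, then $K_0$ is bounded and $\Lambda\le\delta k^{3/4}$ for large $k$.
\end{IEEEproof}

\begin{remark}
With summed payoffs, some condition on the degrees is necessary. Suppose two vertices each have larger degree than all their neighbors. If all strategies start close enough to $1$, these two players never move, so they need not agree.

If payoffs are instead averaged over neighbors, Theorem \ref{thm:main} holds on irregular graphs too. Let $k$ be the maximum degree, $M$ the random-walk matrix, $\lambda$ its nontrivial spectral radius and $\Lambda=k\lambda$, and weight all means by degree. The estimates of Section IV and the identity in Lemma \ref{lem:step}(c) remain true, and the proof uses nothing else about the graph.
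\end{remark}

\subsection{Oscillation at the Critical Order}
The donation game with benefit $1$ and cost $\gamma\in(0,1)$, shifted to meet our sign convention, is
\[
\mathbf A_\gamma=\begin{bmatrix}1-\gamma/2&-\gamma/2\\1+\gamma/2&\gamma/2\end{bmatrix},\qquad u(x,m)=m-\gamma(x-\tfrac12).
\]

\begin{theorem}\label{thm:sharp}
There are constants $\gamma_0,C_1,c_1>0$ and regular graphs $G_q$, with degrees $k\to\infty$ and $\Lambda\le C_1k^{3/4}$, having the following property. For each game $\mathbf A_\gamma$ with $\gamma\le\gamma_0$, all sufficiently large $q$, and all $\epsilon$ sufficiently small in terms of $\gamma$ and $q$, there is a trajectory on which at least a third of the players satisfy
\[
\limsup_{t\to\infty}x_i(t)-\liminf_{t\to\infty}x_i(t)\ge c_1 .
\]
\end{theorem}

The mechanism is as follows. A large crowd $O$ follows a small oscillating class $Z$. A second large class $B$ lags behind whenever the crowd becomes more deviant. That lag shelters a cooperative class $J$, and $J$ supplies the payoff that makes $Z$ worth following. The class $Z$ needs about $n/k$ members to reach the crowd, and each link in the chain $B,J,Z$ reduces the class size by a factor of about $\lambda^2$. This gives $\lambda^4\approx1/k$.

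\begin{IEEEproof}
Fix a small absolute constant $\rho$ with $1/\rho$ an integer, and put $\gamma_0=\rho^3$. Given $\gamma\le\gamma_0$, we take the integer $q$ large and then $\epsilon$ small. All constants in $O(\cdot)$ are absolute.

\emph{Step 1: the graph.} Let $k_1=4q^2/\rho$, and let $n_0$ be a sufficiently large multiple of $2q^3$. There are eight classes, of sizes
\[
|O|=|B|=n_0,\qquad |J|=n_0/q,\qquad |H|=|F|=|F'|=|Z|=n_0/q^2,\qquad |W|=n_0/q^3 .
\]
By \cite{Friedman} there is a $(k_1/2)$-regular graph $X$ on $n_0$ vertices with $\Lambda(X)\le2\sqrt{k_1}$. Let $O$ and $B$ be copies of its vertex set. Join two vertices of $O\cup B$ when their originals are adjacent.

Next add biregular bipartite graphs according to the table. A vertex in a row class receives $k_1$ times the listed share as its number of neighbors in the column class.
\[
\begin{array}{c|cccccc}
 &O&B&J&Z&F&F'\\\hline
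J& &1& & & & \\
H& &1/2&1/2& & & \\
F& & &1& & & \\
F'& &1-2\rho&2\rho& & & \\
Z&1-\rho& &\rho& & & \\
W& & &\rho&(1-\rho)/2&(1-\rho)/4&(1-\rho)/4
\end{array}
\]
The reverse degrees are smaller by the size ratio, which is $q$ or $q^2$. They are integers, so these bipartite graphs exist. Add also a perfect matching between $Z$ and $F'$.

Degrees are now constant on classes and equal to $k_1(1+O(1/q))$. Add perfect matchings inside classes until every degree equals the current maximum $k$. They exist by Dirac's theorem applied to the complement within each class. Call the result $G_q$.

The doubled copy of $X$ has an adjacency matrix within $4\sqrt{k_1}$ of a rank-one matrix in operator norm. A biregular graph with degrees $d_1,d_2$ has norm $\sqrt{d_1d_2}$, so each table entry contributes at most $k_1/\sqrt q$. The matchings contribute $O(k_1/q)$. Since $\Lambda$ is the second singular value, $\Lambda=O(k_1/\sqrt q)\le C_1k^{3/4}$.

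\emph{Step 2: payoffs.} States that are constant on classes remain so. Write $x_I=\frac12+\rho^2y_I$ for each class $I$, and put $\chi=x_J-\frac12$. Start from
\[
x_H=1,\quad y_F=y_W=1,\quad y_{F'}=-1,\quad y_Z=-0.8,\quad y_O=-0.4,\quad y_B=0,\quad \chi=0.1 .
\]
Let $\pi_I=P_I/k-\frac12$. Call a state \emph{good} if $H,F,F'$ hold their initial strategies and
\[
|y_O|,|y_Z|,|y_W|\le1,\qquad |y_B|\le2,\qquad \pi_O>\pi_B,\qquad \chi\ge10^{-4}.
\]
We have exactly
\begin{equation}\label{eq:gap}
\pi_O-\pi_B=\gamma\rho^2(y_B-y_O)+\ell(x),
\end{equation}
where $\ell$ is a linear form in the eight class strategies with coefficients $O(1/q)$. So the initial state is good, and every good state has $y_B-y_O\ge-\rho$.

In a good state, up to errors $O(\rho^3)$,
\begin{gather*}
\pi_F=\chi,\qquad \pi_H=\tfrac12(\chi+\rho^2y_B),\qquad \pi_{F'}=2\rho\chi+\rho^2y_B,\\
\pi_Z=\rho\chi+\rho^2y_O,\qquad \pi_W=\rho\chi+\tfrac12\rho^2y_Z,\qquad
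\pi_J=\rho^2y_B,\qquad \pi_O=\pi_B=\tfrac12\rho^2(y_O+y_B).
\end{gather*}
Thus payoffs are ordered as $F>H>F'>\{Z,W\}>\{O,B,J\}$.

\emph{Step 3: targets.} Suppose all states so far have been good. Targets are expressed in the $y$ scale, except that of $J$, which is expressed as a value of $\chi$.
\begin{itemize}
\item The classes $H,F,F'$ have no better-paid neighbors and do not move.

\item The class $O$ imitates only $Z$, so its target is $y_Z$.

\item The class $W$ imitates $F$, $F'$ and possibly $Z$, giving weight $1-O(\rho)$ to $F$. Its target, and hence $y_W$, stays in $[1-O(\rho),1]$.

\item A member of $Z$ imitates its one neighbor in $F'$, and possibly its neighbors in $W$, of which there are at least $q$. Its target lies in $[-1,1]$. Put $s=y_Z/2-y_O$, so that $\pi_W-\pi_Z=\rho^2(s+O(\rho))$. Let $\zeta$ be a sufficiently large absolute multiple of $\rho$. The target is $-1$ if $s\le-\zeta/2$, and it is $1-O(\rho)$ if $s\ge\zeta/2$.

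\item The target of $\chi$ is always at least $-2\rho^2$. If $y_B-y_O\ge0.01$, then $\pi_J>\pi_B$. In that case $J$ gives weights $\frac15+O(\rho)$ to $H$ and $\frac45+O(\rho)$ to $F$, so the target is $0.1+O(\rho)$.

\item The class $B$ imitates $O,H,F'$ and possibly $J$. The weight of $F'$ is $O(\rho)$ times that of $H$. So the imitated neighbors outside $O$ have weighted mean strategy at least $\frac12+10^{-4}$, which exceeds $10$ in the $y$ scale. In particular, the target of $B$ is at least $y_O$.
\end{itemize}

Two further facts about $B$ are needed. First, if $y_B\ge3/2$, then by \eqref{eq:gap} the weight of $O$ tends to $1$ as $q\to\infty$, and the target is below $3/2$. So $|y_B|\le2$ persists for small $\epsilon$.

Second, if $\pi_O-\pi_B\le q^{-3}$, the weight of $O$ is $O(1/q)$ times that of $H$, and the target is at least $9$. Then $y_B-y_O$ grows by at least $5\epsilon$ in one step, while $\ell(x)$ changes by $O(\epsilon/q)$. So $\pi_O-\pi_B$ increases. If instead $\pi_O-\pi_B>q^{-3}$, one small step cannot change its sign.

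The next state therefore meets every condition for being good, except perhaps $\chi\ge10^{-4}$.

\emph{Step 4: the oscillation.} Interpolate the trajectory linearly in the time $\tau=\epsilon t$. Let $\tau^*\le\infty$ be the time of the first state that is not good. For small $\epsilon$, Step 3 gives, almost everywhere on $[0,\tau^*]$,
\[
\dot y_Z=w-y_Z+O(\rho),\qquad \dot y_O=y_Z-y_O+O(\rho),\qquad \dot s=\tfrac12w-y_Z-s+O(\rho),
\]
where $|w|\le1$, and $w=\operatorname{sgn}s$ whenever $|s|\ge\zeta$.

Suppose that at some moment $|s|\le\zeta$ and $y_Z\le-0.6$, as is true initially. Since $|\dot y_Z|\le2$, we have $y_Z\le-0.56$ for the next $0.02$ units of time. During that period $\dot s\ge0.05$ whenever $s\le2\zeta$. So $s$ reaches $\zeta$ within time $O(\rho)$ and then stays above it for at least $0.01$.

Reset the clock when $s$ reaches $\zeta$, and let $-r\in[-1,-0.56]$ be the value of $y_Z$ then. As long as $s\ge\zeta$,
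\[
y_Z=1-(1+r)e^{-\tau}+O(\rho),\qquad
s=e^{-\tau}\Bigl[(1+r)\tau-\tfrac12(e^\tau-1)\Bigr]+O(\rho).
\]
The bracket is at least $0.2\tau$ on $[0,1.7]$, and it is below $-0.5$ at $\tau=2.5$. Hence $s$ first returns to $\zeta$ at a time in $[1.7,2.5]$. At that time $y_Z\ge1-2e^{-1.7}-O(\rho)\ge0.6$.

This is the mirror image of the situation we began with, and the equations are symmetric. So rising and falling half-cycles alternate until $\tau^*$, each lasting at most $2.5+O(\rho)$. In a rising half-cycle,
\begin{equation}\label{eq:lead}
y_Z-y_O=\tfrac12y_Z+s\ge\tfrac12(1-2/e)-O(\rho)\ge0.13\qquad(1\le\tau\le1.7).
\end{equation}
In a falling half-cycle the same bound holds for $y_O-y_Z$.

\emph{Step 5: the oscillation sustains $J$.} By Step 3, $\dot y_B\ge y_O-y_B-O(\rho)$. On the interval $[1,1.7]$ of a falling half-cycle, therefore,
\[
\frac{d}{d\tau}(y_B-y_O)\ge\frac18-(y_B-y_O).
\]
Hence $y_B-y_O\ge\frac18(1-e^{-0.2})-\rho\ge0.02$ on $[1.2,1.7]$. There $\dot\chi\ge0.09-\chi$, so at $\tau=1.7$ we have $\chi\ge0.09(1-e^{-0.5})>0.035$.

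The bound $\chi>0.035$ also holds initially. Every time up to $\tau^*$ is thus at most $5.1$ later than a moment with $\chi>0.035$. Since always $\dot\chi\ge-\chi-O(\rho)$,
\[
\chi\ge0.035\,e^{-5.1}-O(\rho)>2\cdot10^{-4}\qquad\text{on }[0,\tau^*].
\]
By Step 3 this forces $\tau^*=\infty$.

By \eqref{eq:lead}, $y_O$ gains at least $0.08$ in each of infinitely many rising half-cycles. As $|O|\ge n/3$, the theorem holds with $c_1=0.08\rho^2$.
\end{IEEEproof}

\section{The Spread of Deviance on Typical Regular Networks}
The inequality $x_\infty\le U(x(t))$ turns information at one finite time into a statement about the final outcome. When $K$ is bounded, it says that a small surviving group of cooperators cannot later restore cooperation. We use it to extend the complete-graph theorem of \cite{RGMS} to sparse networks.

\begin{theorem}\label{thm:deviance}
Fix a prisoner's dilemma, a constant $C_0$, and a step size $\epsilon\le\delta/(1+C_0)^2$. Consider any sequence of $k$-regular graphs with $k\to\infty$ and $\Lambda\le C_0\sqrt k$. Let $\mu$ be a probability measure on $[0,1]$, and let $x_*$ be the least point of its support.
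\begin{enumerate}
\item[(i)] If the initial strategies are independent with law $\mu$, then $x_\infty\to x_*$ in probability.
\item[(ii)] Suppose the empirical distributions of the initial strategies converge weakly to $\mu$, and $\mu(\{x_*\})=0$. Then $\limsup x_\infty\le x_*$, however the strategies are placed on the vertices.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:main} applies for large $k$, with $K\le10L(1+C_0)$.

We define a well-mixed comparison system. Let $\varphi_0$ be the identity on $[0,1]$. Given $\varphi_t$, let $\mu_t$ be the image of $\mu$ under $\varphi_t$, and for $r=1,2$ put
\[
I_{r,t}(y)=\int\bigl((y-y')^+\bigr)^r\,d\mu_t(y').
\]
Let $h_t=I_{2,t}/I_{1,t}$ on $(x_*,1]$ and $h_t=0$ on $[0,x_*]$. Set $\varphi_{t+1}=\varphi_t-\epsilon\,h_t\circ\varphi_t$.

For $y>x_*$ we have $0<I_{1,t}(y)\le h_t(y)\le y-x_*$. Inductively, $\varphi_t$ is continuous, fixes $[0,x_*]$ pointwise and maps $(x_*,1]$ into itself, and $x_*$ is the least point of the support of $\mu_t$. Since $\varphi_t(y)\le y$, we have $I_{1,t}\ge I_{1,0}$. So for any $\eta>0$, a point above $x_*+\eta$ falls by at least $\epsilon I_{1,0}(x_*+\eta)>0$ per step. Hence $\varphi_t\le x_*+\eta$ everywhere for some $t$. For this $t$,
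\[
x_\infty\le U(x(t))\le x_*+\eta+K\|x(t)-\varphi_t(x(0))\| .
\]
In case (i) we also have $x_\infty\ge x_*$ almost surely. It thus suffices to prove that for each fixed $t$,
\begin{equation}\label{eq:mf}
\|x(t)-\varphi_t(x(0))\|\to0,
\end{equation}
in probability in case (i). Write $X=\varphi_t(x(0))$. We compare $S_if_i$ and $S_i$ at time $t$ with $-I_{2,t}(X_i)$ and $I_{1,t}(X_i)$.

\emph{Case (i).} Call $i$ \emph{typical} if the empirical distribution function of the initial strategies in $N(i)$ is uniformly within $k^{-1/4}$ of that of $\mu$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, this fails with probability at most $2e^{-2\sqrt k}$. Let $V_t$ be the set of vertices having only typical vertices within distance $2t$. The expected fraction outside $V_t$ is at most $2(k+1)^{2t}e^{-2\sqrt k}\to0$.

We show by induction that $x_i(t)=X_i+o(1)$ uniformly on $V_t$, which gives \eqref{eq:mf}. Let $i\in V_{t+1}$, and let $y$ be the mean of $\mu_t$. All vertices within distance $2$ of $i$ lie in $V_t$. Hence $(Mx(t))_j=y+o(1)$ for $j=i$ and for all $j\in N(i)$. Normalize payoffs by \eqref{eq:center} with this $y$ in place of $\bar x$. Then $p_j-p_i=X_i-X_j+o(1)$ uniformly over $j\in N(i)$. Since $i$ is typical,
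\[
S_if_i=-I_{2,t}(X_i)+o(1),\qquad S_i=I_{1,t}(X_i)+o(1).
\]
Fix $\eta'>0$. Where $X_i\ge x_*+\eta'$, the quantity $I_{1,t}(X_i)$ is bounded below, so $f_i=-h_t(X_i)+o(1)$. Where $X_i<x_*+\eta'$, every imitated neighbor has $x_*\le x_j\le x_i+o(1)$, so both $|f_i|$ and $h_t(X_i)$ are at most $\eta'+o(1)$. Letting $\eta'\to0$ completes the induction.

\emph{Case (ii).} Assume \eqref{eq:mf} at time $t$. Since $\|\nu\|\le L\lambda\to0$, replacing $p_j-p_i$ and $x_i-x_j$ by $X_i-X_j$ changes $S_i$ and $S_if_i$ by $o(1)$ in mean absolute value over $i$.

For fixed $y$ and $r=1,2$, the vector $M[((y-X)^+)^r]$ is within $\lambda$ of its mean in norm, and that mean tends to $I_{r,t}(y)$. These expressions are uniformly Lipschitz in $y$. By using a finite grid of values of $y$, we may therefore substitute $y=X_i$ in coordinate $i$. So $S_if_i+I_{2,t}(X_i)$ and $S_i-I_{1,t}(X_i)$ tend to zero in mean absolute value.

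Among players with $x_i(0)\ge x_*+\eta'$, the quantity $I_{1,t}(X_i)$ is bounded below. Their contribution to $\|f+h_t(X)\|$ thus tends to zero. The other players form a fraction at most $\mu([x_*,x_*+\eta'])+o(1)$, and $\mu([x_*,x_*+\eta'])\to0$ as $\eta'\to0$. Since $f$ and $h_t$ are bounded, \eqref{eq:mf} follows at time $t+1$.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:deviance} places no upper bound on $n$ in terms of $k$. When $n$ is very large, some neighborhoods will be entirely cooperative at the start, and the well-mixed approximation fails there. Theorem \ref{thm:main} shows that these users are eventually converted as well.
\end{remark}

\section{Conclusion}
On regular networks with $\Lambda\le\delta k^{3/4}$, slow imitation in a prisoner's dilemma always ends in consensus. For low-cost donation games, oscillation is already possible at a constant multiple of $k^{3/4}$. On typical regular networks of large degree, with independent initial behavior and a fixed small step size, the consensus lies near the most deviant end of the initial distribution.

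Our constants are far from optimal. We have not determined whether $3/4$ is the critical exponent for each individual prisoner's dilemma, in particular when cooperation is costly. Convergence under summed payoffs on typical irregular networks is also left open.

\end{document}
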